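\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmax}{\overline{c}}
\newcommand{\cmin}{\underline{c}}

\begin{document}
\title{The Propagating Wave at Finite Coupling Width:\\ Solitons and Mode Locking in Bistable Scalar Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spatially coupled scalar recursions on an infinite chain, with a coupling window of any fixed finite width. The update functions are increasing with Lipschitz derivatives, and the uncoupled system has two stable fixed points and one unstable one, all nondegenerate. We prove that a soliton, meaning a continuous profile that travels without changing shape, exists if and only if no other value of the noise parameter gives the same velocity. In that case every front-like profile converges to a translate of one soliton. The main step is an analogue of Denjoy's theorem: a wave with irrational velocity has no jumps. We then consider LDPC codes on the erasure channel and generalized LDPC codes, in their bistable range. After an arbitrarily small random perturbation of the variable degree distribution, involving unbounded degrees, almost surely every rational velocity that occurs persists on an interval of channel parameters. The velocity is then a devil's staircase unless it is constant, and the soliton exists only on a nowhere dense set of parameters.
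\end{abstract}

\section{Introduction}
Spatially coupled codes go back to Felstr\"om and Zigangirov \cite{FZ99}. As the coupling window widens, their message-passing threshold approaches the potential threshold of the uncoupled system \cite{KRU11,YJNP}. The same mechanism operates in compressive sensing \cite{DJM}. In many of these models the state of the algorithm at position $i$ and iteration $t$ is a single number $x_i^{(t)}$, which obeys a density evolution (DE) recursion.

In simulations the profile $x^{(t)}$ seems to settle into a soliton $X(i-vt)$ whose shape does not depend on the initialization. El-Khatib and Macris \cite{EM,EM2} take this as an ansatz. In the limit of infinite window width $W$ they obtain from it the approximation
\begin{equation}\label{eq:EM}
v\approx\frac{\Delta E}{\int_\R g'(X(z))X'(z)^2\,dz},
\end{equation}
where $\Delta E$ is the energy gap and $g$ is one of the update functions. They compare it with simulations at $W=3$ and $W=4$, and pose the justification of the ansatz as an open problem. Kudekar, Richardson and Urbanke \cite{KRU12} construct traveling waves for the continuum system. For finite $W$, bounds on the velocity are given in \cite{KRU12,AStB}.

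At finite $W$ both space and time are discrete, so DE is a coupled map lattice. For such systems, Coutinho and Fernandez \cite{CF04} and Fang and Zhao \cite{FaZ} construct monotone waves, and \cite{CF04} shows that the velocity is unique and continuous in the parameters. These waves are allowed to have jumps. For certain piecewise affine maps the velocity is known to be a devil's staircase \cite{CF97,CAV97}. For smooth maps, Carretero-Gonz\'alez, Arrowsmith and Vivaldi \cite{CAV00} give numerical evidence that the shape is continuous and attracting, that the dynamics reduces to a circle map, and that the velocity locks at rational values.

In this work we determine when the soliton exists, for every finite $W\ge2$ and every system that is smooth, monotone and bistable in the sense of (H1)--(H3) below. It exists exactly when the velocity is not locked, and in particular whenever the velocity is irrational. It then attracts all front-like profiles (Theorem~\ref{thm:main}). The difficult point is to exclude jumps when $v$ is irrational. For circle diffeomorphisms this is Denjoy's theorem \cite{Denjoy}. Here the state space is infinite-dimensional and no invariant circle is available beforehand.

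We also show that locking is typical for codes. For almost every small perturbation of the variable degree distribution, with unbounded degrees allowed, all rational velocities in the bistable range are locked (Theorem~\ref{thm:codes}). If the wave comes to a halt within that range, it does so while the energy gap is still positive. This agrees with the ``wiggles'' observed in \cite{KRU11}. We do not prove locking for a prescribed ensemble such as the $(3,6)$ ensemble, and we do not estimate the lengths of the locking intervals.

\section{Preliminaries}
\subsection{Density Evolution and Potential Function}
We use the framework of \cite{YJNP,EM}. Let $\mathcal E$ be an open interval, $\mathcal X=[0,x_{\max}]$ and $\mathcal Y=[0,y_{\max}]$. Let $f:\mathcal Y\times\mathcal E\to\mathcal X$ and $g:\mathcal X\times\mathcal E\to\mathcal Y$ be continuous. We usually omit the parameter $\epsilon\in\mathcal E$, and primes refer to the first argument. Our hypotheses are the following.
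\begin{itemize}
\item[(H1)] For each $\epsilon$, the derivatives $f'$ and $g'$ are Lipschitz, and are positive in the interiors of $\mathcal Y$ and $\mathcal X$.
\item[(H2)] For each $\epsilon$, the map $h=f\circ g$ has exactly three fixed points $a<m<b$, with $h'(a)<1$, $h'(m)>1$ and $h'(b)<1$.
\item[(H3)] Both $f$ and $g$ are nondecreasing in $\epsilon$, and one of them is strictly increasing in $\epsilon$ at every interior point.
\end{itemize}
The points $a,m,b$ are called $x_{\rm good},x_{\rm unst},x_{\rm bad}$ in \cite{EM}. The derivatives may vanish at the endpoints, as they do for codes. The iterates of $h$ tend to $a$ on $[0,m)$ and to $b$ on $(m,x_{\max}]$. By the sign pattern of $h(x)-x$, the three fixed points vary continuously under uniformly small changes of $(f,g)$ that preserve (H2).

The single potential and the energy gap are
\[
U_s(x)=xg(x)-\int_0^xg-\int_0^{g(x)}f,\qquad \Delta E=U_s(b)-U_s(a).
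\]
Since $U_s'(x)=g'(x)(x-h(x))$, we have $U_s(m)>U_s(a)$.

Fix $W\ge2$ and put $R=W-1$. A \emph{window} consists of positive weights $w_0,\dots,w_R$ with sum $1$. A \emph{profile} is an $\mathcal X$-valued function on a subset of $\R$ that is invariant under integer translations. For a profile $u$ define
\begin{equation}\label{eq:Q}
(Qu)(z)=\sum_{j=0}^Rw_j\,f\Big(\sum_{k=0}^Rw_k\,g\big(u(z-j+k)\big)\Big).
\end{equation}
This is strictly increasing in each of the values $u(z+k)$, $|k|\le R$. Coupled DE on the infinite chain is the recursion $x^{(t+1)}=Qx^{(t)}$ for profiles on $\Z$.

\subsection{Waves at Finite Width}
A real function $u$ is \emph{front-like} if $\limsup_{z\to-\infty}u(z)<m<\liminf_{z\to+\infty}u(z)$. It need not be monotone. A \emph{wave} with velocity $v$ is a nondecreasing right-continuous function $X$ on $\R$ with $X(-\infty)=a$, $X(+\infty)=b$ and
\begin{equation}\label{eq:wave}
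X(z-v)=(QX)(z)\qquad\text{for all }z\in\R.
\end{equation}
Thus $X(i-vt-\theta)$ solves DE for every real $\theta$. Velocities are measured in positions per iteration, without dividing by $W$.

A \emph{soliton} is a continuous wave. Continuity is the least that the derivation of \eqref{eq:EM} requires, since it differentiates along the family of translates.

\section{Velocity for General Scalar Systems at Finite Width}
\subsection{Statement of main result}
Part (i) below defines a velocity $v(\epsilon)$. We call $\epsilon$ \emph{locked} if $v(\epsilon')=v(\epsilon)$ for some other $\epsilon'\in\mathcal E$.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3) and fix a window.
\begin{enumerate}
\item[(i)] For each $\epsilon$ there is a wave, and all waves have the same velocity $v=v(\epsilon)\in[-R,R]$. If $x^{(0)}$ is front-like and $c>0$, then $x_i^{(t)}\to a$ uniformly on $i\le(v-c)t$ and $x_i^{(t)}\to b$ uniformly on $i\ge(v+c)t$. The function $v(\epsilon)$ is continuous and nonincreasing.
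\item[(ii)] If $v(\epsilon)$ is irrational, the wave is unique up to translation, and it is a strictly increasing soliton.
\item[(iii)] A soliton exists at $\epsilon$ if and only if $\epsilon$ is not locked.
\item[(iv)] If a soliton exists, then there is a strictly increasing soliton $X$ such that, for every front-like $x^{(0)}$ and some $\theta$ depending on it,
\[
\lim_{t\to\infty}\ \sup_{i\in\Z}\big|x_i^{(t)}-X(i-vt-\theta)\big|=0 .
\]
\item[(v)] Every soliton satisfies
\begin{equation}\label{eq:energy}
\int_\R\big(X(z)-X(z-v)\big)\,dg(X(z))=\Delta E .
\end{equation}
If $\{\epsilon:v(\epsilon)=0\}$ has positive length and its left endpoint $\epsilon_0$ lies in $\mathcal E$, then $\Delta E(\epsilon_0)>0$.
\end{enumerate}
\end{theorem}

The main content is in (ii)--(iv). Part (i) is essentially known \cite{CF04,FaZ}; we prove it because we need its estimates under our hypotheses. Identity \eqref{eq:energy} is a relative of the area identities in \cite{KRU12}. It becomes \eqref{eq:EM} when $X(z)-X(z-v)$ is replaced by $vX'(z)$.

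Throughout the proof $\|\cdot\|$ denotes the supremum norm or the associated operator norm. Each comparison inequality has a mirror image with the order reversed, which is proved in the same way.

\subsection{Waves and their velocity}
The construction uses the dilation device of Yagisita \cite{Yag}, as in \cite{FaZ}.

\begin{lemma}\label{lem:exist}
There is a wave with $|v|\le R$. A wave with $|v|<R$ satisfies $a<X<b$ everywhere. A wave with $|v|=R$ is discontinuous.
\end{lemma}
\begin{IEEEproof}
Consider the nondecreasing functions equal to $a$ on $(-\infty,-nR)$ and to $b$ on $(nR,\infty)$. They form a complete lattice, which the order-preserving map $u\mapsto(Qu)((1+\frac1n)\,\cdot)$ sends into itself. Tarski's theorem gives a fixed point $u_n$.

For a level $\ell\in(a,b)$ let $z_n=\inf\{z:u_n(z)\ge\ell\}$ and $Y_n=u_n(\cdot+z_n)$. Then $Y_n(z)=(QY_n)((1+\frac1n)z+\frac{z_n}n)$. By Helly's theorem, along a subsequence $Y_n\to Y$ pointwise and $z_n/n\to c\in[-R,R]$. We get $Y(z-c)=QY(z)$ outside a countable set, and everywhere once $Y$ is made right-continuous. The limits $Y(-\infty)\le\ell\le Y(+\infty)$ are fixed points of $h$.

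Do this along one subsequence for two levels $\ell_1\in(a,m)$ and $\ell_2\in(m,b)$. The velocities satisfy $c_1\le c_2$. If neither limit is a wave, the first joins $a$ to $m$ and the second joins $m$ to $b$. We show that this forces $c_1>0$. By symmetry it also forces $c_2<0$, a contradiction.

Let $Y$ be the first limit, put $D=m-Y$, and suppose $c_1\le0$. Then $D\ge m-QY$. Hence $D(z-1)>0$ implies $D(z)>0$, so $D>0$ everywhere. Since $h'(m)>1$, there is $\beta>1$ such that for large $z$
\[
D(z)\ge\beta\sum_{|l|\le R}J_lD(z+l),\qquad J_l=J_{-l}=\sum_{k-j=l}w_jw_k .
\]
Thus the nonincreasing sequence $y_i=\log D(i)$ has bounded increments for large $i$. Jensen's inequality gives $\sum_{l>0}J_l(y_{i+l}+y_{i-l}-2y_i)\le-\log\beta$. Sum over $N$ consecutive values of $i$. The left side telescopes and stays bounded as $N\to\infty$, which is impossible.

If $X(z)=a$, then \eqref{eq:wave} gives $X(z+v+R)=a$. For $v>-R$ this would imply $X\equiv a$. Likewise $X<b$ when $v<R$. If $v=R$, then $X(z)=QX(z+R)\ge h(X(z))$, so $X$ omits the values in $(m,b)$. If $v=-R$, it omits those in $(a,m)$.
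\end{IEEEproof}

Fix a wave $X$ with $|v|\le R$, and write $X^-(z)=X(z-)$. We work in the moving frame, with the operator
\[
(Pu)(z)=(Qu)(z+v).
\]
All translates of $X$ and $X^-$ are fixed by $P$. For a coset $\Lambda$ of $\Z$ put $\Lambda_t=\Lambda-vt$. Then $P$ maps profiles on $\Lambda_t$ to profiles on $\Lambda_{t+1}$, and DE becomes $u^{t+1}=Pu^t$. We call the points $z+v+k$, $|k|\le R$, the \emph{inputs} of $z$.

For two profiles we have
\[
Pu-Pu'=L[u,u'](u-u'),\qquad L[u,u']=\int_0^1DP\big(u'+s(u-u')\big)\,ds .
\]
The value $(Le)(z)$ is a combination, with nonnegative coefficients, of the values of $e$ at the inputs of $z$. By (H1) there is $K\ge1$ with
\begin{equation}\label{eq:lip}
\|L[u,u']\|\le K,\qquad \|L[u,u']-L[\tilde u,\tilde u']\|\le K\big(\|u-\tilde u\|+\|u'-\tilde u'\|\big).
\end{equation}

\emph{Contraction in the tails.} By (H2) there are $\gamma\in(0,1)$ and $\delta_0>0$ such that the coefficients of $DP(u)$ at $z$ sum to at most $\gamma$ whenever the input values of $u$ are all within $2\delta_0$ of $a$, or all within $2\delta_0$ of $b$. By strict monotonicity there is $\eta_0>0$ such that $X(z)<a+\eta_0$ forces the input values of $X$ to be within $\delta_0$ of $a$, and similarly at $b$. The set $I=\{z:a+\eta_0\le X(z)\le b-\eta_0\}$ is bounded. Comparing $\max(u,X)$ with $X$ gives, for $0\le\delta\le\delta_0$,
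\begin{equation}\label{eq:abs}
u\le X+\delta\quad\Longrightarrow\quad Pu\le X+\gamma\delta+K\delta\one_I .
\end{equation}
We also fix a \emph{core} $\Omega=[-M,M]$ containing $I+[-1,1]$, with $M\ge2$ so large that
\begin{equation}\label{eq:tail}
L[u,u']\one\le\gamma\ \text{ outside }\Omega\qquad\text{whenever }X^--\delta_0\le u,u'\le X(\cdot+1)+\delta_0 .
\end{equation}

\emph{Positivity.} When $|v|<R$ we have two further facts.
\begin{itemize}
\item[(P1)] If $X^-\le u'\le X(\cdot+1)$, the coefficients of $L[u,u']$ on a bounded set are at least a positive constant independent of $u$ and $u'$.
\item[(P2)] If $z'-z-nv\in\Z$ and $n\ge|z'-z|/(R-|v|)$, there is a path of $n$ steps from $z$ to $z'$ in which each point is an input of the preceding one.
\end{itemize}
For (P1), note that for small $s$ the relevant values of $u'+s(u-u')$ lie in a compact subset of $(a,b)$, by Lemma~\ref{lem:exist}. For (P2), note that $|z'-z-nv|\le nR$.

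\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
Choose $H>0$ such that $X(z\pm H)$ differs from $X(z)$ by at least $\eta_0/2$ for all $z\in I$. Given $N$, take $0<\delta\le\delta_0$ with $(K+1)^N\delta\le\eta_0/2$. Let $\tilde P$ be the operator of a second system in the same moving frame, with $\|\tilde Pu-Pu\|\le(1-\gamma)\delta$ for all $u$.

Suppose $u\le X(\cdot-H)+\delta$. By \eqref{eq:lip}, $\tilde P^tu\le X(\cdot-H)+(K+1)^t\delta$, so $\tilde P^tu\le X$ on $I$ for $t\le N$. Using \eqref{eq:abs} outside $I$, induction gives $\tilde P^tu\le X+\delta$ everywhere for $t\le N$. Repeating this for translates, we find that $X(\cdot-\sigma)-\delta\le u\le X(\cdot+\sigma)+\delta$ implies
\begin{equation}\label{eq:sand}
X(\cdot-\sigma-H\lceil t/N\rceil)-\delta\le\tilde P^tu\le X(\cdot+\sigma+H\lceil t/N\rceil)+\delta\qquad(t\ge0).
\end{equation}

Since $Q$ has finite range, we may compare a front-like solution with iterates of $h$, both globally and near $\pm\infty$. This shows that, for any $\delta>0$, it lies between $X(\cdot-\sigma)-\delta$ and $X(\cdot+\sigma)+\delta$ for some $\sigma$ after finitely many steps. Now \eqref{eq:sand}, with $\tilde P=P$, $N$ large and $\delta$ small, gives the stated limits. Every wave yields a front-like solution, so the velocity is unique.

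Taking $u=X$ in \eqref{eq:sand} shows that every sufficiently close system satisfying (H1) and (H2) has velocity within $H/N$ of $v$. Thus $v$ is continuous under uniformly small changes of $(f,g)$. Finally, the solutions with a common initial profile are nondecreasing in $\epsilon$. Since $a(\epsilon')<b(\epsilon)$ for nearby parameters, $v$ is locally nonincreasing, and hence nonincreasing.
\end{IEEEproof}

\begin{lemma}\label{lem:barrier}
Let $U$ be a front-like function on a set invariant under translation by $\pm1$ and $\pm c$. If $U\ge0$ and every profile $u\le U$ satisfies $(Qu)(\cdot+c)\le U$, then $v\ge c$. If $U\le x_{\max}$ and every profile $u\ge U$ satisfies $(Qu)(\cdot+c)\ge U$, then $v\le c$.
\end{lemma}
\begin{IEEEproof}
Start DE from the truncation of $U$ to $\mathcal X$. The solution stays below (respectively above) $U(\cdot-ct)$. Apply part (i).
\end{IEEEproof}
We call such a function $U$ an upper (respectively lower) \emph{barrier}.

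\subsection{Irrational velocities}\label{sec:denjoy}
Assume $|v|<R$, and let $\mu=dX$ be the Stieltjes measure of $X$. We want to show that $\mu$ has no atoms when $v$ is irrational. The plan follows Schwartz's proof of Denjoy's theorem \cite{Schwartz}. The successive images of a jump have summable sizes, so they should drag a whole interval of translates together, which an irrational rotation forbids. To carry this out we must show that a jump controls the growth of \emph{every} perturbation, including those that enter from the tails.

A \emph{pair} $(\sigma,\Lambda)$ consists of a number $\sigma\in[0,1]$ and a coset $\Lambda$ of $\Z$. For a pair put
\[
d(z)=X(z+\sigma)-X^-(z)=\mu([z,z+\sigma]),\qquad L=L[X(\cdot+\sigma),X^-],
\]
so that $Ld=d$. For $t\in\Z$ let $\|\cdot\|_t$ be the supremum norm on $\Lambda_t$. Let $\cmax_t$ and $\cmin_t$ be the maximum and minimum of $d$ on $\Lambda_t\cap\Omega$, and let $c_t$ be its value at the point of $\Lambda_t\cap[0,1)$. Constants $C$ below never depend on the pair or on the times. By (P1) and (P2) there is $n_0$ such that
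\begin{equation}\label{eq:harnack}
\cmax_t\le C\,\cmin_{t+n_0},\qquad c_t\le C\,c_{t+1}.
\end{equation}
The second inequality holds because the point defining $c_t$ is an input of the point defining $c_{t+1}$. By \eqref{eq:tail}, every $y\ge0$ satisfies
\begin{equation}\label{eq:max}
\|Ly\|_t\le\max\Big(\gamma\|y\|_{t-1},\ \max_{\Lambda_t\cap\Omega}Ly\Big).
\end{equation}

\begin{lemma}\label{lem:pos}
On $\bigcup_{t\in\Z}\Lambda_t$ the function $d$ is either everywhere positive or identically zero.
\end{lemma}
\begin{IEEEproof}
If $\cmax_t>0$ for arbitrarily negative $t$, then (P1) and (P2) make $d$ positive everywhere. Otherwise \eqref{eq:max} gives $\|d\|_t\le\gamma^n(b-a)$ for all $n$ and all sufficiently negative $t$. Then $d$ vanishes at those times, and hence at all later ones.
\end{IEEEproof}

In the first case we call the pair \emph{active}. If $v$ is irrational, then $\bigcup_t\Lambda_t$ is dense and $\mu\ne0$, so every pair with $\sigma>0$ is active. Hence $X$ is strictly increasing.

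Let $\Gamma(s,t)$ be the norm of $L^{t-s}$ as an operator from $\ell^\infty(\Lambda_s)$ to $\ell^\infty(\Lambda_t)$. It equals $\|L^{t-s}\one\|_t$. For an active pair, $L\one\le\gamma+Kd/\cmin_r$ on $\Lambda_r$. Induction on $r'\ge s$ therefore gives
\[
L^{r'-s}\one\le\gamma^{r'-s}+Kd\sum_{s<r\le r'}\gamma^{r-1-s}/\cmin_r\qquad\text{on }\Lambda_{r'}.
\]
Using this in the core and then applying \eqref{eq:max} repeatedly, we obtain
\begin{equation}\label{eq:prop}
\Gamma(s,t)\le\gamma^{t-s}+K\sum_{s<r\le r'\le t}\gamma^{(r-1-s)+(t-r')}\,\frac{\cmax_{r'}}{\cmin_r}.
\end{equation}

The next lemma is where irrationality enters. We will use it twice.

\begin{lemma}\label{lem:trap}
Let $v$ be irrational. Let $(\alpha_t)_{t\ge0}$ and $(\omega_t)_{t\ge0}$ be positive sequences with $\alpha_t\to0$ and $S=\sum_t\omega_{t+1}\alpha_t^2/\alpha_{t+1}<\infty$. Then there is $N$ such that no pair satisfies
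\begin{equation}\label{eq:trap}
\|d\|_t\le\alpha_t,\qquad\Gamma(s,t)\le\omega_s\,\alpha_t/\alpha_s\qquad\text{for all }0\le s\le t\le N .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\delta=\alpha_0e^{-3KS}/\max(1,\omega_0)$, and let $\bar\mu$ be the image of $\mu$ on $\R/\Z$. There is $\tau\in(0,\frac12)$ such that, for every $z$, at least one of the arcs $(z,z+\tau]$ and $[z-\tau,z)$ has $\bar\mu$-mass at most $\delta$. Otherwise take counterexamples with $\tau_n\to0$ and $z_n\to z_*$. One of the two arcs misses $z_*$ and lies in a shrinking punctured neighborhood of $z_*$, so its mass tends to zero.

Suppose that a pair satisfies \eqref{eq:trap}. By the choice of $\tau$, one of the functions
\[
e=X(\cdot+\tau)-X,\qquad e=X(\cdot-\tau)-X^-
\]
has $\|e\|_0\le\delta$. It is a difference of fixed points of $P$, so $e=L'e$ for the corresponding operator $L'$. Both $X$ and $X^-$ lie between $X^-$ and $X(\cdot+\sigma)$. By \eqref{eq:lip}, the norm of $L'-L$ on $\ell^\infty(\Lambda_s)$ is therefore at most $K(\|e\|_s+2\alpha_s)$.

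Write $y_t=\|e\|_t/\alpha_t$ and iterate $e=Le+(L'-L)e$. As long as $y_s\le1$ for all $s<t$, we get
\[
y_t\le\omega_0y_0+3K\sum_{s<t}\frac{\omega_{s+1}\alpha_s^2}{\alpha_{s+1}}\,y_s .
\]
Gronwall's inequality gives $y_t\le\omega_0y_0e^{3KS}\le1$. By induction, $\|e\|_t\le\alpha_t$ for all $t\le N$.

Thus $\mu(z+J)\le\alpha_t$ for $z\in\Lambda_t$ and $0\le t\le N$, where $J$ is $(0,\tau)$ or $(-\tau,0)$. Since $v$ is irrational, there is $n$, depending only on $\tau$ and $v$, such that the intervals $z+J$ coming from any $n$ consecutive times cover $\R$. At most $n(2M+3)$ of them meet $\Omega$. For $N\ge n$ it follows that
\[
0<\mu(\Omega)\le n(2M+3)\max_{N-n<t\le N}\alpha_t .
\]
This fails for large $N$.
\end{IEEEproof}

The first use shows that two translates of the wave cannot approach each other exponentially fast. As a result the core always dominates the tails.

\begin{lemma}\label{lem:subexp}
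Let $v$ be irrational and $\beta\in(\gamma,1)$. There is $C$ such that every active pair satisfies
\begin{equation}\label{eq:subexp}
\cmin_t\ge C^{-1}\beta^{t-s}\|d\|_s\qquad(s\le t).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $A_n$ be the infimum of $\log(c_n/c_0)$ over all active pairs. It is finite by \eqref{eq:harnack}. It is superadditive, because a time shift of an active pair is active. Hence $\chi=\lim A_n/n>-\infty$ exists. We claim that $\chi\ge0$.

Suppose $\chi<0$. Choose $\rho_0$ with $\max(\gamma,e^\chi)<\rho_0<1$, and then $\eta>0$ with $e^{\chi+\eta}\le\rho_0$ and $\rho_0e^{5\eta}<1$. Put $\rho=\rho_0e^{3\eta}$. By the definition of $\chi$, all active pairs satisfy $c_t\ge C^{-1}e^{(\chi-\eta)(t-s)}c_s$ for $s\le t$. On the other hand, for every $N$ some active pair satisfies
\[
c_t\le e^{(\chi+\eta)(t+n_0)}c_{-n_0}\qquad(-n_0\le t\le N+n_0).
\]
Indeed, otherwise every active pair and every time $s$ would admit $j\in[1,N+2n_0]$ with $c_{s+j}>e^{(\chi+\eta)j}c_s$. Concatenating such stretches would give $A_n\ge(\chi+\eta)n-O(1)$.

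For this pair and $0\le r\le N$, \eqref{eq:harnack} yields
\[
\cmax_r\le Ce^{(\chi+\eta)r}c_{-n_0},\qquad\cmin_r\ge C^{-1}e^{(\chi-\eta)r}c_{-n_0}.
\]
Since $d\le b-a$, \eqref{eq:max} gives $\|d\|_t\le C\rho^t$ for $0\le t\le N$. Moreover $\cmax_{r'}/\cmin_r\le C\rho_0^{r'-r}e^{2\eta r}$ for $r\le r'$, so \eqref{eq:prop} gives
\[
\Gamma(s,t)\le C(t-s+1)^2\rho_0^{t-s}e^{2\eta t}\le Ce^{2\eta s}\rho^{t-s}\qquad(0\le s\le t\le N).
\]
The constants do not depend on $N$, and $\rho e^{2\eta}<1$. This contradicts Lemma~\ref{lem:trap} with $\alpha_t=C\rho^t$ and $\omega_s=Ce^{2\eta s}$.

Thus $\chi\ge0$, and $c_t\ge C^{-1}\beta^{t-s}c_s$ for $s\le t$. Iterating \eqref{eq:max} into the past gives
\[
\|d\|_t\le\sup_{r\le t}\gamma^{t-r}\cmax_r\le C\sup_{r\le t}\gamma^{t-r}c_{r+n_0}\le Cc_{t+n_0}\le C\cmin_{t+2n_0}.
\]
Also $\|d\|_{t+2n_0}\le K^{2n_0}\|d\|_t$. Hence $\cmin_t\le c_t\le\|d\|_t\le C\cmin_t$ at all times, and \eqref{eq:subexp} follows.
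\end{IEEEproof}

\begin{IEEEproof}[Proof of continuity in Theorem~\ref{thm:main}(ii)]
Suppose that $\mu$ has an atom at $z$. The pair $(0,z+\Z)$ is active, and its function $d$ records the atoms of $\mu$. Put $\alpha_t=\|d\|_t$. The cosets $\Lambda_t$ are disjoint, so $\sum_t\alpha_t\le b-a$.

Fix $\beta\in(\gamma,1)$. For $s\le r\le r'\le t$, \eqref{eq:subexp} gives
\[
\cmax_{r'}\le C\beta^{r'-t}\alpha_t,\qquad\cmin_r\ge C^{-1}\beta^{r-s}\alpha_s,\qquad\gamma^{t-s}\le C\alpha_t/\alpha_s,\qquad\alpha_t\le C\alpha_{t+1}.
\]
Insert the first three bounds in \eqref{eq:prop} and sum two geometric series of ratio $\gamma/\beta$. The result is $\Gamma(s,t)\le C\alpha_t/\alpha_s$ for all $s\le t$. The last bound gives $\sum_t\alpha_t^2/\alpha_{t+1}<\infty$. This contradicts Lemma~\ref{lem:trap} with constant $\omega_s$.
\end{IEEEproof}

\subsection{Convergence to the soliton}
Let $X$ be a soliton. It is uniformly continuous, and $|v|<R$ by Lemma~\ref{lem:exist}.

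We may take $X$ strictly increasing. For irrational $v$ this was shown above. For $v=p/q$ in lowest terms, let $G=q^{-1}\Z=\Z+v\Z$ and
\[
\varphi(z)=\frac1{q(b-a)}\sum_{y\in G}\big(X(z+y)-X(y)\big).
\]
This function is continuous and nondecreasing, and it commutes with translations by $G$. By Lemma~\ref{lem:pos} it is constant on the same intervals as $X$. Hence $X=\tilde X\circ\varphi$ for a strictly increasing soliton $\tilde X$, and we replace $X$ by $\tilde X$.

Fix $\beta\in(\gamma,1)$. There is $C_1$ such that all pairs with $\sigma>0$ satisfy
\begin{equation}\label{eq:S}
\cmin_t\ge C_1^{-1}\beta^t\,\cmax_0\qquad(t\ge0).
\end{equation}
For irrational $v$ this follows from Lemma~\ref{lem:subexp}. For $v=p/q$ it follows from \eqref{eq:harnack}, because $c_t$ has period $q$.

We now absorb errors into shifts and then squeeze, in the manner of \cite{FM,Chen}. The usual lower bound on $X'$ is not available, and \eqref{eq:S} takes its place.

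\begin{lemma}\label{lem:stab}
For every $\tau\in(0,1]$ there is $\delta>0$ such that, for every profile $u$ on any coset $\Lambda$ of $\Z$, the bound $u\le X+\delta$ implies $P^tu\le X(\cdot+\tau)+\gamma^t\delta$ for all $t\ge0$. The mirror statement also holds.
\end{lemma}
\begin{IEEEproof}
Let $z_0\in\Lambda\cap[0,1)$. Define $0=\sigma_0<\sigma_1<\cdots$ by
\[
X(z_0+\sigma_{t+1})-X(z_0+\sigma_t)=C_1K\delta\,\gamma^t\beta^{-t-1}.
\]
The right sides are summable, and $\min_{z\in[0,1]}(X(z+\tau)-X(z))>0$. So for some $\delta\le\delta_0$, independent of $\Lambda$, all the $\sigma_t$ exist and are at most $\tau$.

We show by induction that $P^tu\le X(\cdot+\sigma_t)+\gamma^t\delta$. Given this at time $t$, \eqref{eq:abs} yields
\[
P^{t+1}u(z)\le X(z+\sigma_t)+\gamma^{t+1}\delta+K\gamma^t\delta\,\one_I(z+\sigma_t).
\]
Apply \eqref{eq:S} at time $t+1$ to the pair $(\sigma_{t+1}-\sigma_t,\Lambda+\sigma_t)$, noting that $z_0+\sigma_t\in\Omega$. It gives $X(z+\sigma_{t+1})-X(z+\sigma_t)\ge K\gamma^t\delta$ whenever $z\in\Lambda_{t+1}$ and $z+\sigma_t\in I$. This completes the induction.
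\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(iv) and of uniqueness in (ii)]
Let $u^t$ be a front-like solution in the moving frame. Below, $o(1)$ is uniform in space as $t\to\infty$. As in the proof of (i), the solution is eventually bounded by two translates of $X$ up to an arbitrarily small error. Lemma~\ref{lem:stab} then gives $\bar\sigma$ with
\begin{equation}\label{eq:trapped}
X(\cdot-\bar\sigma)-o(1)\le u^t\le X(\cdot+\bar\sigma)+o(1).
\end{equation}
By strict monotonicity and uniform continuity there is a least $\sigma$ with $u^t\le X(\cdot+\sigma)+o(1)$. After translating the solution we may assume that it is $0$. Put $e^t=X-u^t\ge-o(1)$.

Suppose that $\liminf_t\min_{\Lambda_t\cap\Omega}e^t>0$. For small $\sigma>0$ and all large $t$ we then have $u^t\le X(\cdot-\sigma)$ on $\Omega$, and $u^t\le X(\cdot-\sigma)+\delta_0$ everywhere. By \eqref{eq:abs}, the positive part of $u^t-X(\cdot-\sigma)$ shrinks in norm by the factor $\gamma$ at each step. This contradicts minimality.

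Hence $e^{t_j}(z_j)\to0$ for some $t_j\to\infty$ and $z_j\in\Lambda_{t_j}\cap\Omega$. We have $e^{t+1}=L[u^t,X]e^t$ and $e^t\ge-o(1)$. By (P1), $e^{t_j-1}$ tends to zero at every input of $z_j$, and we can repeat this any fixed number of times. By (P2), for each bounded interval there is $n$ such that $e^{t_j-n}\to0$ uniformly on that interval. Outside a long interval $e^t$ is small by \eqref{eq:trapped}. Therefore $\liminf_t\|e^t\|=0$, and Lemma~\ref{lem:stab} gives $\|e^t\|\to0$. This proves (iv).

If $v$ is irrational, any other wave $Y$ is continuous by Section~\ref{sec:denjoy}. By (iv), the supremum of $|Y-X(\cdot-\theta)|$ on $\Z-vt$ tends to zero for some $\theta$. The union of these cosets over $t\ge T$ is dense for each $T$, so $Y=X(\cdot-\theta)$.
\end{IEEEproof}

\subsection{Locking}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $X$ be a soliton at $\epsilon$. Let $\epsilon'>\epsilon$ be close to $\epsilon$, with operator $P'$ in the same frame. Put $u=\max(X-\delta,0)$. By (H3) and compactness, $P'u\ge Pu+c\one_I$ with a constant $c>0$ that does not depend on the small number $\delta$. If $K\delta\le c$, the mirror image of \eqref{eq:abs} gives
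\[
P'u\ge X-\gamma\delta\ge X(\cdot+\sigma)-\delta
\]
for some $\sigma>0$, by uniform continuity. So $X-\delta$ is a lower barrier, and $v(\epsilon')\le v(\epsilon)-\sigma$. The case $\epsilon'<\epsilon$ is symmetric. Since $v$ is monotone, $\epsilon$ is not locked.

Conversely, suppose that $\epsilon$ is not locked. Then $|v|<R$, because $v$ is monotone on an open interval with values in $[-R,R]$. By (ii) we may assume $v=p/q$ in lowest terms. We use a variant of the order interval argument of Dancer and Hess \cite{DH}.

The operator $P$ acts on profiles on $G=q^{-1}\Z$. It fixes the restrictions $V_0$ of $X$ and $V_1$ of $X(\cdot+1/q)$. Since $\sum_G(V_1-V_0)=b-a$, the order interval $[V_0,V_1]$ is compact and convex for the $\ell^1$ distance, and $P$ is continuous on it. Call $\sum_G(V-V_0)/(b-a)$ the \emph{mass} of $V$.

Let $V'\le V''$ be distinct fixed points in $[V_0,V_1]$, and let $s$ be the mean of their masses. Send each $V\in[V',V'']$ of mass $s$ to the unique point of mass $s$ on the broken line from $V'$ through $PV$ to $V''$. This map is continuous, so by Schauder's theorem it has a fixed point $V$. For some $\tau\in[0,1)$,
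\[
V=(1-\tau)PV+\tau V''\qquad\text{or}\qquad V=(1-\tau)PV+\tau V'.
\]

We claim that $\tau=0$. Suppose that the first equation holds with $\tau>0$. Then $e=V''-V$ is nonnegative and nonzero, and $e=(1-\tau)L[V'',V]e$. By (P2) any two points of $G$ are joined by a path, so $e>0$ everywhere. Hence $V-PV=\tau e/(1-\tau)>0$. The set $G\cap\Omega$ is finite, so for small $\delta$, \eqref{eq:tail} gives
\[
u\le V+\delta\quad\Longrightarrow\quad Pu\le PV+\gamma\delta+K\delta\one_\Omega\le V+\gamma\delta .
\]
Thus $V+\delta$ is an upper barrier with velocity $p/q$ for all $\epsilon'$ near $\epsilon$. By monotonicity, $v(\epsilon')=p/q$ for $\epsilon'$ slightly larger than $\epsilon$, a contradiction. The second equation leads in the same way to a contradiction for $\epsilon'<\epsilon$.

So $V$ is a fixed point. Repeated bisection gives an increasing family of fixed points $V_s$ of mass $s$, for dyadic $s\in[0,1]$. It is Lipschitz in $s$ and extends to all of $[0,1]$. Then $z+s/q\mapsto V_s(z)$, for $z\in G$ and $s\in[0,1]$, defines a soliton.
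\end{IEEEproof}

\subsection{The energy identity}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(v)]
Let $Z$ be a continuous nondecreasing profile on $\R$, and put $Y=\sum_kw_kg(Z(\cdot+k))$. Shifting the variable in each term of \eqref{eq:Q} gives $\int QZ\,dg(Z)=\int f(Y)\,dY$. Hence
\begin{equation}\label{eq:ident}
\int_\R(Z-QZ)\,dg(Z)=U_s(Z(+\infty))-U_s(Z(-\infty)).
\end{equation}
For a soliton this is \eqref{eq:energy}.

For the second claim choose $\epsilon_n\uparrow\epsilon_0$ with positive irrational velocities. Let $X_n$ be their solitons, and let the index $n$ refer to $\epsilon_n$. By \eqref{eq:energy} and continuity, $\Delta E(\epsilon_0)\ge0$. Suppose that it is zero.

The homeomorphism $\varphi_n(z)=\sum_{i\in\Z}(X_n(z+i)-X_n(i))/(b_n-a_n)$ commutes with integer translations. The function $Z_n=X_n\circ\varphi_n^{-1}$ is $x_{\max}$-Lipschitz, and it inherits from \eqref{eq:wave} the inequalities
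\[
Q_nZ_n\le Z_n,\qquad Z_n(z-2R)\le h_n(Z_n(z))\le Z_n(z+2R).
\]
Translate so that $Z_n(0)=(a+m)/2$, and pass to a locally uniform limit $Z$. It satisfies the same inequalities at $\epsilon_0$. Thus $Z(-\infty)=a$ and $Z(+\infty)\in\{m,b\}$.

The integrands in \eqref{eq:ident} are nonnegative, so $\int(Z-QZ)\,dg(Z)\le\lim\Delta E(\epsilon_n)=0$. Since $U_s(m)>U_s(a)$, we get $Z(+\infty)=b$. We also get $QZ=Z$ on the support of $dZ$. On each complementary interval $Z$ is constant, while $QZ$ is nondecreasing and $a\le QZ\le Z$. So equality holds there too. Hence $Z$ is a soliton at the locked parameter $\epsilon_0$, contradicting (iii).
\end{IEEEproof}

\section{Applications}
\subsection{LDPC and Generalized LDPC Codes}
Here $\mathcal X=\mathcal Y=[0,1]$ and $f(y;\epsilon)=\epsilon\lambda(y)$, where $\lambda$ is the variable degree distribution from the edge perspective. The check node update is
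\[
g(x)=1-\rho(1-x)\qquad\text{or}\qquad g(x)=\sum_{i=e}^{n-1}\binom{n-1}ix^i(1-x)^{n-1-i}.
\]
The first describes LDPC codes on the erasure channel, with a nonconstant polynomial check degree distribution $\rho$. The second describes generalized LDPC codes whose component code has length $n$ and corrects $e$ errors, $1\le e<n$ \cite{YJNP,EM}. In both cases $g(0)=0$, and (H1) and (H3) hold. So Theorem~\ref{thm:main} applies wherever (H2) does.

Let $\lambda_0$ be a polynomial degree distribution with $\lambda_0(0)=0$. Suppose that the closure of $\mathcal E$ lies in $(0,1)$ and that (H2) holds on it. Consider the perturbations
\[
\lambda_\xi(y)=\lambda_0(y)+\sum_{l\ge2}\xi_ly^l,\qquad0\le\xi_l<\bar\xi\,2^{-l}.
\]
Normalizing $\lambda_\xi$ would only rescale $\epsilon$, so we do not do it. The perturbation is small in $C^2$ and preserves the fixed point $a=0$. Hence for all sufficiently small $\bar\xi>0$, every $\lambda_\xi$ satisfies $\epsilon\lambda_\xi(1)<1$ and (H1)--(H3) on $\mathcal E$. Fix any such $\bar\xi$.

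\begin{theorem}\label{thm:codes}
In this setting, fix a window.
\begin{enumerate}
\item[(i)] Suppose that $\lambda_\xi$ has a soliton with rational velocity $p/q$ at some $\epsilon\in\mathcal E$. Then there is $l\ge2$ such that, for all small $\eta>0$, the velocity for $\lambda_\xi+\eta y^l$ equals $p/q$ on an interval of positive length.
\item[(ii)] Let the $\xi_l$ be independent and uniform on their ranges. Almost surely, every rational value that $v$ takes on $\mathcal E$ is taken on an interval of positive length.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}, this has three almost sure consequences.
\begin{itemize}
\item A soliton exists at $\epsilon$ if and only if $v(\epsilon)$ is irrational.
\item The velocity is locally constant on an open dense subset of $\mathcal E$, on which there is no soliton. Unless $v$ is constant, it is therefore a devil's staircase, and the parameters with a soliton form an uncountable nowhere dense set.
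\item If $v$ is positive somewhere in $\mathcal E$ and also vanishes in $\mathcal E$, then $\Delta E>0$ at its first zero. The wave stops before the energy gap closes.
\end{itemize}

\begin{IEEEproof}
Part (i) is a first-order computation of Melnikov type. We find a perturbation that advances the wave at one phase and holds it back at another. Write $\lambda=\lambda_\xi$, let $p/q$ be in lowest terms, and take the soliton $X$ strictly increasing. Put $G=q^{-1}\Z$. For $\theta\in\R$ consider $L=DP(X)$ on $\ell^\infty(\theta+G)$.

\emph{A solvability condition.} Normalize $X(\cdot+\sigma)-X$ to have norm $1$ on $\theta+G$. By \eqref{eq:tail} the norm is attained in the finite set $(\theta+G)\cap\Omega$. A pointwise limit along a sequence $\sigma\downarrow0$ is therefore a bounded nonnegative solution of $L\phi=\phi$ that is nonzero in the core.

Split $L$ into blocks, with index $1$ for the core and $2$ for its complement. Since $\|L_{22}\|\le\gamma$, the finite matrix
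\[
T=L_{11}+L_{12}(1-L_{22})^{-1}L_{21}
\]
is well defined and nonnegative. It is irreducible by (P1) and (P2), and it fixes the restriction of $\phi$ to the core. By the Perron--Frobenius theorem, $1$ is a simple eigenvalue of $T$, with a positive left eigenvector $\psi_1$. Put
\[
\psi_\theta=\big(\psi_1,\ \psi_1L_{12}(1-L_{22})^{-1}\big),
\]
a nonnegative summable vector. Eliminating the second block shows that $(1-L)e=B$ has a bounded solution whenever $B$ is bounded and $\psi_\theta\cdot B=0$.

\emph{Choice of the degree.} The function $Y=\sum_kw_kg(X(\cdot+k))$ is positive and strictly increasing. Adding a function $\varphi$ to $f$ adds $B_\varphi(z)=\sum_jw_j\varphi(Y(z+v-j))$ to $PX(z)$. We can write
\[
\psi_\theta\cdot B_\varphi=\int\varphi\,d\nu_\theta,
\]
where $\nu_\theta$ is a nonzero finite measure carried by the countable set $Y(\theta+G)\subset(0,1]$. Scale $\psi_\theta$ so that $\int\lambda\,d\nu_\theta=1$.

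The measures for $\theta=0$ and $\theta=1/(2q)$ are carried by disjoint sets. By the Weierstrass theorem applied to $y^2\nu_\theta(dy)$, they have different $l$-th moments for some $l\ge2$. Choose $\kappa$ strictly between these two moments, and put $B=\epsilon B_{y^l-\kappa\lambda}$. Then the number
\[
c=\frac{\psi_\theta\cdot B}{\psi_\theta\cdot\one}
\]
is positive on one of the two cosets and negative on the other. On each of them choose a bounded solution of $(1-L)e=B-c\one$, and put $U=X+\eta e$.

\emph{Barriers.} Let $P_\eta$ be the operator for the distribution $\lambda+\eta y^l$ at the parameter $\epsilon(1-\kappa\eta)$, in the frame of velocity $p/q$. For profiles $u$ within $O(\eta)$ of $X$ we have, uniformly in space,
\[
P_\eta u=X+L(u-X)+\eta B+O(\eta^2).
\]

On the coset with $c>0$, take $u=\max(U,0)$. This is a profile for small $\eta$, because $b<1$. Since $L$ is nonnegative, $P_\eta u\ge U+\eta c+O(\eta^2)\ge U+\eta c/2$.

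On the coset with $c<0$, let $\iota=\liminf_{z\to-\infty}e(z)$. Since $B(z)\to0$ as $z\to-\infty$, the equation for $e$ gives $\iota\ge\min(0,\gamma\iota)+|c|$. Hence $\iota>0$. As $0<X<b<1$, the function $U$ is itself a profile for small $\eta$, and $P_\eta U\le U-\eta|c|/2$.

Both inequalities have a uniform margin. So the two functions $U$ are a lower and an upper barrier for all parameters near $\epsilon(1-\kappa\eta)$. By Lemma~\ref{lem:barrier} the velocity equals $p/q$ there. This proves (i).

For (ii), fix a rational number and let $E$ be the set of $\xi$ for which $v$ takes this value at exactly one point of $\mathcal E$. The velocity is continuous in $(\xi,\epsilon)$ and monotone in $\epsilon$. Membership in $E$ is thus decided by countably many conditions at rational $\epsilon$, and $E$ is a Borel set.

By Fubini's theorem and the Lebesgue density theorem, almost every $\xi\in E$ has the following property: for each $l$, there are arbitrarily small increases of $\xi_l$ that keep $\xi$ in $E$. But every $\xi\in E$ has a soliton with the given velocity, by Theorem~\ref{thm:main}(iii). By (i) it then lacks this property. So $E$ is a null set, and a union over the rationals finishes the proof.
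\end{IEEEproof}

\subsection{Compressive Sensing}
Let $1/\epsilon$ be the measurement ratio. In the form used in \cite{YJNP,EM}, state evolution is given by
\[
f(y)=\mathtt{mmse}(\mathtt{snr}-y),\qquad g(x;\epsilon)=\mathtt{snr}-\frac1{\mathtt{snr}^{-1}+\epsilon x},
\]
with $\mathcal X=[0,\mathtt{mmse}(0)]$ and $\mathcal Y=[0,\mathtt{snr}]$. For a Bernoulli--Gaussian prior, $\mathtt{mmse}$ is smooth on $[0,\infty)$ with a negative derivative \cite{GWSV}. Hence (H1) and (H3) hold.

Theorem~\ref{thm:main} therefore applies on every interval of measurement ratios on which (H2) holds. At each ratio in such an interval that is not locked, every front-like profile of mean squared errors converges to a translate of the same soliton. Its velocity satisfies \eqref{eq:energy} exactly, for every finite window. We do not claim an analogue of Theorem~\ref{thm:codes} for this model, since the perturbations used there need not come from a prior.

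\begin{thebibliography}{99}
\bibitem{FZ99} A. J. Felstr\"om and K. S. Zigangirov, ``Time-varying periodic convolutional codes with low-density parity-check matrix,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{KRU11} S. Kudekar, T. Richardson, and R. Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{YJNP} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{DJM} D. L. Donoho, A. Javanmard, and A. Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{EM} R. El-Khatib and N. Macris, ``The velocity of the propagating wave for general coupled scalar systems,'' arXiv:1701.03759.
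\bibitem{EM2} R. El-Khatib and N. Macris, ``The velocity of the propagating wave for spatially coupled systems with applications to LDPC codes,'' arXiv:1701.04318.
\bibitem{KRU12} S. Kudekar, T. Richardson, and R. Urbanke, ``Wave-like solutions of general one-dimensional spatially coupled systems,'' arXiv:1208.5273.
\bibitem{AStB} V. Aref, L. Schmalen, and S. ten Brink, ``On the convergence speed of spatially coupled LDPC ensembles,'' arXiv:1307.3780.
\bibitem{CF04} R. Coutinho and B. Fernandez, ``Fronts in extended systems of bistable maps coupled via convolutions,'' \emph{Nonlinearity}, vol.~17, pp.~23--47, 2004.
\bibitem{FaZ} J. Fang and X.-Q. Zhao, ``Bistable traveling waves for monotone semiflows with applications,'' arXiv:1102.4556.
\bibitem{CF97} R. Coutinho and B. Fernandez, ``Extended symbolic dynamics in bistable CML: Existence and stability of fronts,'' arXiv:patt-sol/9609004.
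\bibitem{CAV97} R. Carretero-Gonz\'alez, D. K. Arrowsmith, and F. Vivaldi, ``Mode-locking in coupled map lattices,'' arXiv:chao-dyn/9801010.
\bibitem{CAV00} R. Carretero-Gonz\'alez, D. K. Arrowsmith, and F. Vivaldi, ``One-dimensional dynamics for travelling fronts in coupled map lattices,'' arXiv:chao-dyn/9904008.
\bibitem{Denjoy} A. Denjoy, ``Sur les courbes d\'efinies par les \'equations diff\'erentielles \`a la surface du tore,'' \emph{J. Math. Pures Appl.}, vol.~11, 1932.
\bibitem{Yag} H. Yagisita, ``Existence of traveling wave solutions for a nonlocal bistable equation: An abstract approach,'' \emph{Publ. Res. Inst. Math. Sci.}, vol.~45, 2009.
\bibitem{Schwartz} A. J. Schwartz, ``A generalization of a Poincar\'e--Bendixson theorem to closed two-dimensional manifolds,'' \emph{Amer. J. Math.}, vol.~85, 1963.
\bibitem{FM} P. C. Fife and J. B. McLeod, ``The approach of solutions of nonlinear diffusion equations to travelling front solutions,'' \emph{Arch. Rational Mech. Anal.}, vol.~65, 1977.
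\bibitem{Chen} X. Chen, ``Existence, uniqueness, and asymptotic stability of traveling waves in nonlocal evolution equations,'' \emph{Adv. Differential Equations}, vol.~2, 1997.
\bibitem{DH} E. N. Dancer and P. Hess, ``Stability of fixed points for order-preserving discrete-time dynamical systems,'' \emph{J. Reine Angew. Math.}, vol.~419, 1991.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\end{thebibliography}
\end{document}
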